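\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\bar I}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\head}[1]{\smallskip\textbf{\emph{#1:}}}

\begin{document}
\title{An 8-Receiver Gaussian Broadcast Channel with Receiver Message Side Information Has No Closed-Form Capacity Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known capacity regions of scalar Gaussian broadcast channels with receiver message side information are finite formulas in the power, the noise variances and a few power splits. This paper shows that no such formula exists in general. For one explicit configuration with eight receivers and private messages, we give a family of channels and rate tuples that depend smoothly on parameters $\lambda>2$ and $L\ge\lambda^{20}$. We prove that the tuple lies in the capacity region if and only if $\lambda$ is an integer. Achievability uses joint network and lattice coding. The converse holds for arbitrary codes and combines concavity of entropy power with an entropic sumset inequality. It follows that the capacity region, as a function of the power and the noise variances, is not described by any finite formula built from arithmetic, exponentials, logarithms and quantifiers over real variables. The same is true of all but a fraction $e^{-\Omega(K^2)}$ of the $K$-receiver configurations.
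\end{abstract}

\section{Introduction}
In the downlink of a multiway relay network, each receiver already holds some of the messages meant for the others. The basic model of this situation is the scalar Gaussian broadcast channel with receiver message side information. Its central problem is to characterize the capacity region for every side information configuration.

The problem is solved for two receivers \cite{wu,kramer}. For three receivers, Yoo, Liu and Xue \cite{yoo} found the region within a constant gap. Sima and Chen \cite{sima} combined network coding with layered dirty-paper coding and found it exactly for 46 of the 64 configurations. They also gave an outer bound for any number of receivers. Asadi, Ong and Johnson \cite{asadi} settled 52 configurations. All these regions are unions, over a few real parameters, of finitely many logarithmic inequalities. With many receivers the problem contains index coding. One might still hope that, whenever the underlying index coding problem is easy, enough Gaussian layers and a matching converse will give a formula of the same type.

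In this paper we show that this is false. We exhibit an 8-receiver configuration whose index coding problem is solved by a single XOR. Along a smooth family of channels with parameters $\lambda>2$ and $L\ge\lambda^{20}$, an explicit rate tuple is in the capacity region exactly when $\lambda$ is an integer (Theorems 1 and 2). No finite exponential-logarithmic formula can single out the integers. Hence this configuration has no closed-form capacity region, and neither do almost all $K$-receiver configurations as $K\to\infty$ (Theorem 3).

The example comes from a limitation of the scheme in \cite{sima}, where the dirty-paper coefficient \cite{costadpc} of each layer is tuned to one receiver. We require one layer to be free of interference at three receivers with different noise variances. A lattice code does this when the three coefficients are multiples of a suitable common step. Our main work is to prove that every code is subject to this arithmetic constraint.

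Arithmetic effects are known in the high-SNR limit of interference channels, where they arise from the gains between different transmitters and receivers \cite{etkin,motahari}. In particular, \cite{etkin} uses sumset inequalities in a converse. Here there is one transmitter, the outputs are degraded versions of one another, and the SNRs are finite. Other recent obstructions to capacity formulas are the uncomputability of Gaussian network capacity \cite{uncomp} and the non-analyticity of one-bit MIMO capacity \cite{onebit}. The latter work also uses o-minimality, but its capacity is definable in an o-minimal structure and ours is not. Coset codes improve on unstructured codes for some discrete 3-receiver broadcast channels \cite{padakandla}, and lattice codes achieve capacity for Gaussian multicast with coded side information \cite{natarajan}.

\section{System Model}
The outputs of a $K$-receiver Gaussian broadcast channel are
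\begin{equation}
Y_i=X+Z_i,\qquad Z_i\sim\mathcal N(0,N_i),\qquad 0<N_1\le\dots\le N_K .
\end{equation}
Every codeword $x\in\mathbb R^n$ satisfies $|x|^2\le nP$. The messages $W_1,\dots,W_K$ are independent and uniform, and receiver $i$ wants $W_i$. As in \cite{sima}, a configuration is a binary routing matrix $\bA$ with zero diagonal, where $a_{ij}=1$ means that receiver $i$ knows $W_j$. The capacity region $\mathcal C_{\bA}(P,\bN)$ is the closure of the set of rate tuples achievable with vanishing average error probability. Logarithms are natural and $C(x)=\frac12\log(1+x)$.

\head{Definition 1} A family of regions $\mathcal R(P,\bN)$ has a \emph{closed form} if the condition $\bR\in\mathcal R(P,\bN)$ is equivalent to one finite formula built from real variables and constants, $+$, $\times$, $\exp$, $=$, $<$, Boolean connectives, and the quantifiers $\exists,\forall$ over real variables.

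This class is wide. It allows logarithms, determinants, maxima and minima, closures and convex hulls. It also allows unions and intersections over finitely many power splits or over covariance matrices of bounded size. So it contains the bounds of \cite{sima}, and every region given by finitely many mutual information inequalities for a bounded number of jointly Gaussian auxiliaries.

\head{Definition 2} For real $\lambda>2$ and $L>2\lambda$, put
\[
P=1+L^2,\qquad R_0=C(L^2/2),\qquad (m_3,m_4,m_5)=(\lambda,2,1),\qquad t_j=L/m_j-1 .
\]
Throughout, $j$ ranges over $\{3,4,5\}$. The 8-receiver configuration $\bA^*$, the noise variances and the rate tuple $\bR^*$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c|c}
receiver $i$ & knows all other messages except & $N_i$ & $R_i^*$\\ \hline
$1$ & $W_2,W_3,W_4,W_5$ & $1/L^2$ & $C(P/N_1)-2R_0$\\
$2$ & (no exception) & $2/L^2$ & $R_0$\\
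$j$ & $W_2$ & $1$ & $R_0$\\
$j+3$ & $W_j$ & $t_j$ & $C(1/t_j)$
\end{tabular}
\end{center}
The matrix $\bA^*$ does not depend on $\lambda$ or $L$. We write $\mathcal C$ for the capacity region of this channel.

Note that $1<t_3<t_4<t_5$, that all $R_i^*$ are positive, and that
\begin{equation}\label{R0}
e^{2R_0}=\frac{1+N_2}{N_2}=\frac{P+1}{2}.
\end{equation}
Let $Q=(W_1,W_6,W_7,W_8)$ and $M=(W_3,W_4,W_5)$, and let $M_{-j}$ be $M$ without $W_j$. Put
\[
S_j=(Q,M_{-j}),\qquad F_j=(S_j,W_2).
\]

\head{Remark 1} The index coding problem of $\bA^*$ is elementary. If all noise variances equal $N$, the capacity region is given by $R_1+R_2+R_j\le C(P/N)$ and $R_j+R_{j+3}\le C(P/N)$ for all $j$. These are acyclic-set bounds \cite{yoo}. To achieve them, left-align the strings $(W_1,W_2),W_6,W_7,W_8$ in one block, right-align $W_3,W_4,W_5$, and send the XOR to everyone.

\section{Joint Network and Lattice Coding}
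The scheme uses the dithered modulo-lattice channel of \cite{erez} and, as in \cite{nazer}, the fact that a lattice is closed under integer combinations.

\head{Theorem 1} If $\lambda\ge3$ is an integer and $L>2\lambda$, then $\bR^*\in\mathcal C$.
\begin{IEEEproof}
By Rogers' covering theorem \cite{rogers}, there are lattices $\Lambda\subset\mathbb R^n$ whose Voronoi cell $\mathcal V$ lies in the ball of radius $\sqrt n$ and has volume $(2\pi e)^{n/2}e^{o(n)}$. Fix a small $\zeta>0$. We use the rates $R_i^*-\zeta$.

\emph{Codebook generation:} Take a prime $p\in[n,2n]$ and $k=\lfloor n(R_0-\zeta)/\log p\rfloor$. Regard $W_2,\dots,W_5$ as elements of $\mathbb F_p^k$. Let $c:\mathbb F_p^k\to p^{-1}\Lambda/\Lambda\cong\mathbb F_p^n$ be a uniformly random linear map. For every value $q$ of $Q$, draw independent uniform points $a(q),b(q)\in\mathbb R^n/\Lambda$.

\emph{Encoding:} Send $X=B+LU$, where $B,U\in\mathcal V$ satisfy
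\begin{equation}\label{enc}
U\equiv\sum_jc(W_j)+a(Q),\qquad B\equiv c(W_2)-\sum_jm_jc(W_j)+b(Q)\pmod\Lambda .
\end{equation}
Because $m_j$ is an integer, $B+m_jU$ modulo $\Lambda$ does not depend on $W_j$.

Given the messages, $(B,U)$ is uniform on $\mathcal V^2$ and independent of $c$ and of the unused points $a(q),b(q)$. Its density is at most $e^{o(n)}$ times the standard Gaussian density. By exponential Gaussian concentration, any fixed linear combination of $B,U,Z_i$ therefore has squared norm $n(\sigma^2+o(1))$ in probability. Here $\sigma^2$ is the variance it would have if $B$ and $U$ were independent standard Gaussians.

\emph{Decoding at receivers $i\ge2$:} Receiver $i$ forms an estimate $\tilde Y$ of a vector $D$, with error variance $\sigma^2$:
\[
\begin{array}{c|c|c|c}
i&\tilde Y&D&\sigma^2\\ \hline
2&(Y_2-LU)/(1+N_2)&B&N_2/(1+N_2)\\
j&LY_j/(P+1)&U&2/(P+1)\\
j+3&Y_{j+3}/(1+t_j)&B+m_jU&t_j/(1+t_j)
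\end{array}
\]
Receiver 2 can do this because it knows $U$. In every row $\sigma=e^{-R_i^*}$, and $D$ modulo $\Lambda$ is a function of $W_i$ and the side information. The receiver accepts a message if the corresponding point is within distance $\sqrt n\,\sigma e^{\zeta/2}$ of $\tilde Y$ in $\mathbb R^n/\Lambda$.

\emph{Decoding at receiver 1:} For each $q$, the codeword depends only on $\sum_jW_j$ and $W_2-\sum_jm_jW_j$, so it takes at most $p^{2k}\le e^{2nR_0}$ values. Let $\beta=P/(P+N_1)$. The receiver accepts $w_1$ if one of the corresponding codewords $x$ satisfies $|x|^2\ge nP(1-\zeta/2)$ and $|x-\beta Y_1|^2\le n\beta N_1e^{\zeta/2}$.

\emph{Analysis of the probability of error:} The true messages are accepted with probability tending to one. For $i\ge2$, the difference between a wrong point and the true point is independent of $\tilde Y-D$. It is uniform on $p^{-1}\Lambda/\Lambda$ if $i\le5$, and on $\mathbb R^n/\Lambda$ if $i\ge6$. So a given wrong message is accepted with probability at most
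\[
\frac{\operatorname{vol}\big(\text{ball of radius }\sqrt n(\sigma e^{\zeta/2}+1/p)\big)}{\operatorname{vol}(\mathcal V)}=e^{-n(R_i^*-\zeta/2)+o(n)} .
\]
For $i=1$, a codeword belonging to a wrong $w_1$ is independent of $Y_1$, and its density is at most $e^{o(n)}$ times that of $\mathcal N(0,PI)$. It passes both tests with probability at most $e^{-n(C(P/N_1)-\zeta/2)+o(n)}$. The union bound gives vanishing error at every receiver.

Finally, replace each codeword with $|x|^2>n(P+\zeta)$ by zero, fix a good realization of $(c,a,b)$, and append $\lceil n\zeta/P\rceil$ zeros to meet the power constraint. Letting $\zeta\to0$ proves the theorem.
\end{IEEEproof}

\section{A Converse for Non-Integer $\lambda$}
We first show that every code attaining $\bR^*$ has two layers $B$ and $U$, and that receiver $j+3$ can recover $B+m_jU$. A sumset inequality then shows that this is impossible unless $\lambda$ is an integer.

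All random variables below are sequences indexed by the blocklength $n$. Limits in $n$ are taken along one nonprincipal ultrafilter, so that bounded sequences converge. For random vectors in $\mathbb R^n$ write
\[
\|D\|^2=\lim\tfrac1n\E|D|^2,\qquad \mmse(D|S)=\|D-\E[D|S]\|^2,\qquad \I=\lim\tfrac1nI .
\]
We write $D\approx D'$ if $\|D-D'\|=0$, and say that $S$ \emph{determines} $D$ if $\mmse(D|S)=0$. Any estimator that attains $\mmse(D|S)$ is $\approx\E[D|S]$. Let $[D]_s=D+\sqrt sZ$ with a fresh standard Gaussian vector $Z$. For the codeword $X$, put $X_t=[X]_t$ and
\[
\psi_S(t)=t\exp\big(2\I(X;X_t|S)\big).
\]
This is the limiting conditional entropy power of $X_t$. We use two known facts.

(F1) We have $\psi_S(t)\le\|X\|^2+t\le P+t$. The function $\psi_S(t)-t$ is nondecreasing, by the conditional entropy power inequality \cite{bergmans}. The function $\psi_S$ is concave, by Costa's inequality \cite{costaepi}. Concavity survives conditioning because a geometric mean of positive concave functions is concave.

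(F2) The function $I(D;[D]_s|S)$ is concave in $1/s$, and its derivative in $1/s$ is half the minimum mean square error of $D$ given $([D]_s,S)$ \cite{guo}. With the Gaussian maximum entropy bound, this gives
\begin{equation}\label{sand}
\frac{\mmse(D|[D]_s,S)}{2s}\le\I(D;[D]_s|S)\le C\Big(\frac{\mmse(D|S)}s\Big),
\end{equation}
and the same inequalities hold for each $n$. Derivatives of concave functions converge wherever the limit is differentiable. Hence, if $\psi_S$ is differentiable at $t$,
\begin{equation}\label{der}
\mmse(X|X_t,S)=t-t^2\psi_S'(t)/\psi_S(t).
\end{equation}

\subsection{The Structure of Optimal Codes}
\head{Proposition 1} Let $\lambda>2$ and $L>2\lambda$. Consider codes with rates tending to $\bR^*$ and vanishing error. After one auxiliary observation is appended to $Q$, there is a decomposition $X=B+LU$ into orthogonal functions of $(Q,M,W_2)$ with $\|B\|=\|U\|=1$. Moreover, with $O=(Q,X_{t_3})$ and $V_j=B+m_jU$:
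\begin{itemize}
\item[(a)] $\I(X;X_{N_2}|Q)=2R_0$, and $(Q,X_s)$ determines $B$ and $U$ for every $s<N_2$;
\item[(b)] $(O,F_j)$ determines $V_j$;
\item[(c)] $\I([U]_\delta;F_j|O)\le\lambda/L$ for every $\delta>0$.
\end{itemize}
\begin{IEEEproof}
\emph{Step 1: Entropy powers.} Fano's inequality at receivers $2$ and $j$ gives
\[
\psi_{Q,M}(t)=te^{2R_0}\quad(t\le N_2),\qquad \psi_{S_j}(t)=e^{2R_0}\psi_{Q,M}(t)\quad(t\le1).
\]
By \eqref{R0} and $\psi_{S_j}(1)\le P+1$, the function $\psi_{Q,M}(t)-t$ equals $1$ at $t=N_2$ and is at most $1$ at $t=1$. It is nondecreasing and concave, so it is constant from $N_2$ on. Then $\psi_{S_j}(1)=P+1$, and (F1) yields $\|X\|^2=P$ and
\begin{equation}\label{lin}
\psi_{Q,M}(t)=1+t\quad(t\ge N_2),\qquad \psi_{S_j}(t)=P+t\quad(t\ge1).
\end{equation}

Fano's inequality at receiver 1 gives $R_1^*\le C(P/N_1)-\I(X;X_{N_1}|Q)$. Thus $\I(X;X_{N_1}|Q)\le2R_0=\I(X;X_{N_1}|S_j)$, which means
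\begin{equation}\label{hide}
\I(M_{-j};X_{N_1}|Q)=0 .
\end{equation}
Therefore $\psi_Q=\psi_{S_j}$ on $[N_1,\infty)$. In particular,
\begin{equation}\label{psiQ}
\psi_Q(t)=te^{4R_0}\quad(N_1\le t\le N_2),\qquad\psi_Q(t)=(1+t)e^{2R_0}\quad(N_2\le t\le1).
\end{equation}

Define $\varphi(t)=t(P+t)/(1+t)=t+L^2t/(1+t)$. For $t\ge1$, independence of the messages and \eqref{lin} give
\begin{equation}\label{cmi}
\I(W_2;W_j|X_t,S_j)=\I(W_j;X_t|F_j)-\I(W_j;X_t|S_j)=\frac12\log\frac{\psi_{F_j}(t)}{\varphi(t)} .
\end{equation}
So $\psi_{F_j}\ge\varphi$ on $[1,\infty)$. Fano's inequality at receiver $j+3$ gives $C(1/t_j)\le C(P/t_j)-\I(X;X_{t_j}|F_j)$, that is, $\psi_{F_j}(t_j)\le\varphi(t_j)$. The concave function $\psi_{F_j}$ thus touches $\varphi$ from above at the interior point $t_j$. It is therefore differentiable there, and
\begin{equation}\label{tan}
\psi_{F_j}(t_j)=\varphi(t_j),\qquad\psi_{F_j}'(t_j)=\varphi'(t_j),\qquad\psi_{F_j}(t)\le\varphi(t_j)+\varphi'(t_j)(t-t_j).
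\end{equation}

\emph{Step 2: The two layers.} By \eqref{der} and \eqref{lin}, $\mmse(X|X_t,Q,M)=t/(1+t)$ for $t>N_2$. Choose $\nu_n\to\infty$ so slowly that $\mmse(X|X_{\nu_n},Q,M)=1$. Append $X_{\nu_n}$ to $Q$, and hence to $S_j$ and $F_j$. This observation carries at most $nC(P/\nu_n)=o(n)$ information, so \eqref{lin}--\eqref{tan} remain valid.

Define $U=\E[X|Q,M]/L$ and $B=X-LU$. They are orthogonal and $\|B\|=1$. Since $\|X\|^2=P$, also $\|U\|=1$. For $t>N_2$,
\begin{equation}\label{est}
\E[X|X_t,Q,M]\approx\frac{X_t+tLU}{1+t},
\end{equation}
because the right side attains the minimum error $t/(1+t)$.

By \eqref{der} and \eqref{psiQ}, omitting $M$ does not increase this error at $t=1/2$. So $(Q,X_{1/2})$ determines the left side of \eqref{est}, and hence $U$. The same equations show that $(Q,X_s)$ determines $X$ for $N_1<s<N_2$. Reducing the noise cannot increase an mmse, so (a) follows.

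\emph{Step 3: Proof of (b).} Put $t=t_j$, $Y=X_t$, and
\[
\alpha=\frac1{1+t},\qquad\beta=\frac P{P+t},\qquad\gamma=\frac L{P+t}.
\]
We first show that $\E[U|Y,F_j]\approx\gamma Y$. By \eqref{cmi} and \eqref{tan}, $I(W_2;W_j|Y,S_j)=o(n)$. Choose $\mu_n\to\infty$ with $\mu_nI(W_2;W_j|Y,S_j)=o(n)$, and let $J=[U]_{\mu_n}$. Since $U$ is a function of $(S_j,W_j)$,
\[
I(U;J|Y,S_j)\le I(U;J|Y,F_j)+I(W_2;W_j|Y,S_j).
\]
Multiply by $2\mu_n/n$, and apply \eqref{sand} for each $n$ with $C(x)\le x/2$. This gives
\begin{equation}\label{cmp}
\mmse(U|Y,S_j,J)\le\mmse(U|Y,F_j).
\end{equation}
The observation $J$ carries $o(n)$ information, so $\psi_{S_j,J}=\psi_{S_j}$. By \eqref{der} and \eqref{lin}, $\E[X|Y,S_j,J]\approx\beta Y$. Also $\E[X|Y,Q,M,J]=\E[X|Y,Q,M]$. Conditioning \eqref{est} on $(Y,S_j,J)$ therefore gives
\[
\beta Y\approx\frac{Y+tL\,\E[U|Y,S_j,J]}{1+t},\qquad\text{that is,}\qquad\E[U|Y,S_j,J]\approx\gamma Y .
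\]
By \eqref{cmp}, $\|U-\gamma Y\|^2\le\mmse(U|Y,F_j)$, which proves $\E[U|Y,F_j]\approx\gamma Y$.

Now $X-\beta Y=(V_j-\alpha Y)+(L-m_j)(U-\gamma Y)$. By \eqref{der} and \eqref{tan}, $\mmse(X|Y,F_j)=\frac{Pt}{P+t}-\frac t{1+t}$. Hence
\[
\big\|\E[V_j-\alpha Y|Y,F_j]\big\|^2=\big\|\E[X-\beta Y|Y,F_j]\big\|^2=\|X-\beta Y\|^2-\mmse(X|Y,F_j)=\frac t{1+t}.
\]
But $V_j-\alpha Y=(tB-\sqrt tZ)/(1+t)$ itself has squared norm $t/(1+t)$. So $(Y,F_j)$ determines $V_j$. Since $t_3\le t_j$, (b) follows.

\emph{Step 4: Proof of (c).} Realize $X_{t_3}$ as a degraded version of $X_{N_1}$. By \eqref{hide}, (a) and \eqref{sand},
\[
\I([U]_\delta;M_{-j}|O)\le\I(X_{N_1};M_{-j}|Q)+\I(U;[U]_\delta|Q,X_{N_1})=0 .
\]
The chain rule then gives $\I([U]_\delta;F_j|O)\le\I(W_j;W_2|X_{t_3},S_j)$. A direct calculation shows
\[
\varphi(t_j)+\varphi'(t_j)(t_3-t_j)-\varphi(t_3)=L(\lambda-m_j)^2/\lambda\le\lambda L,
\]
and $\varphi(t_3)\ge L^2/2$. By \eqref{cmi} and \eqref{tan}, $\I(W_j;W_2|X_{t_3},S_j)\le C(2\lambda/L)\le\lambda/L$.
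\end{IEEEproof}

\subsection{An Entropic Sumset Inequality}
The relations in Proposition 1 hold only up to $\approx$, so we need an entropy that ignores such errors. Fix a variable $O$. Consider vectors of finite norm that are functions of $O$ and of a variable $G$ with $e^{O(n)}$ values.

\head{Definition 3} For a list $\mathcal A=([D_1]_{s_1},\dots,[D_k]_{s_k})$ with independent noises, let
\[
\rho(\mathcal A)=\I(D_1,\dots,D_k;\mathcal A|O)=\I(G;\mathcal A|O).
\]
An \emph{exact} entry $D$, also written $[D]_0$, stands for $[D]_\delta$ with $\delta\downarrow0$ after the limit in $n$. This second limit is monotone and at most $\lim H(G)/n$. Put $\rho(\mathcal A|\mathcal B)=\rho(\mathcal A,\mathcal B)-\rho(\mathcal B)$.

\head{Lemma 1} The function $\rho$ has the following properties.
\begin{itemize}
\item[(i)] It is nonnegative, monotone and submodular.
\item[(ii)] If $D$ is $\approx$ a linear combination of exact entries of $\mathcal B$, then $\rho([D'+D]_s|\mathcal B)=\rho([D']_s|\mathcal B)$ for all $D'$ and $s\ge0$. In particular, $\rho$ of a list of exact entries depends only on their span.
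\item[(iii)] Suppose that $(O,F)$ determines every entry of a list $\mathcal B$ of exact entries, and that $\I([D]_\delta;F|O)\le\eta$ for all $\delta>0$. Then $\rho(D|\mathcal B)\ge\rho(D)-\eta$.
\end{itemize}
\begin{IEEEproof}
Part (i) holds because the entries are conditionally independent given $(G,O)$.

For (ii), write $D=\sum c_iD_i+\Delta$ with $\|\Delta\|=0$, and let $s>0$. Appending a second copy of each $[D_i]_\delta$ amounts to halving its noise variance, which has no effect as $\delta\downarrow0$. Appending $[\Delta]_\delta$ has no effect by \eqref{sand}. From these new entries and $[D']_s$ we can form $[D'+D]_{s'}$, where $s'=s+\delta(1+\sum c_i^2)$. Lowering a noise variance from $s'$ to $s$ adds at most $\frac12\log(s'/s)$, since the differential entropy of the output does not increase. Letting $\delta\downarrow0$ gives one inequality, and symmetry gives the other. The case $s=0$ follows by letting $s\downarrow0$.

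For (iii), $\rho(D)-\rho(D|\mathcal B)$ is the limit as $\delta\downarrow0$ of
\[
\I([D]_\delta;[\mathcal B]_\delta|O)\le\I([D]_\delta;F|O)+\I(\mathcal B;[\mathcal B]_\delta|O,F).
\]
The last term is zero by \eqref{sand}.
\end{IEEEproof}

Call $\sum_i\rho(D_i)-\rho(D_1,\dots,D_k)$ the \emph{defect} of the list $(D_1,\dots,D_k)$. By (i) and (ii), the defect does not increase when entries are deleted, or when disjoint groups of entries are replaced by linear combinations of their members.

The next result shows that if $V$ and each $V+\theta_lU$ are almost independent of $U$, then the coefficients $\theta_l$ can be added at almost no cost in entropy. Its proof uses conditional resampling as in the entropic Balog--Szemer\'edi--Gowers lemma \cite{tao}, a pigeonhole over the length of a sum as in asymmetric sumset estimates \cite{taovu}, and the Kaimanovich--Vershik inequality \cite{kv}. Related estimates for almost independent variables appear in \cite{energy}.

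\head{Proposition 2} Let $\theta_0=0$, and let $\theta_1,\dots,\theta_r$ be nonzero reals with sum $\varepsilon$. Suppose that for each $l=0,\dots,r$ there is a function $F^{(l)}$ of $(O,G)$ such that $(O,F^{(l)})$ determines $V+\theta_lU$, and $\I([U]_\delta;F^{(l)}|O)\le\eta$ for all $\delta>0$. Then for every integer $\kappa\ge1$,
\begin{equation}\label{sumset}
\rho(V+\varepsilon U)\le\rho(V)+2r^2\big(r\kappa\eta+\rho(V)/\kappa\big).
\end{equation}
\begin{IEEEproof}
\emph{Step 1: Resampling.} Keep $O$ fixed. For each $l=1,\dots,r$, run a Markov chain $G_0^l=G,G_1^l,\dots,G_{2\kappa-1}^l$. At odd steps, draw the new state from the conditional law of $G$ given $O$ and the current value of $F^{(l)}$. At even steps, use $F^{(0)}$ instead. The chains are conditionally independent given $(O,G)$. We apply Definition 3 with the collection of all these states in place of $G$.

Each $(O,G_i^l)$ has the law of $(O,G)$. Let $U_i^l,V_i^l$ be the corresponding copies of $U,V$. Up to $\approx$, odd steps preserve $V+\theta_lU$ and even steps preserve $V$. Therefore
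\begin{equation}\label{walk}
V_{2k-1}^l\approx V+\theta_l\Sigma_k^l,\qquad\text{where}\quad\Sigma_k^l=U-U_1^l+U_2^l-\dots-U_{2k-1}^l .
\end{equation}
Given $O$ and the value held fixed at its step, a new state is independent of all states drawn before it. List $V$, then $U$, then all $U_i^l$ with $i\ge1$ in the order drawn. By Lemma 1(iii), conditioning an entry on its predecessors lowers $\rho$ by at most $\eta$. For $U$ we take $F=F^{(0)}$, and for $U_i^l$ we take $F$ to be all earlier states. So this list has defect at most $\tau=2r\kappa\eta$.

\emph{Step 2: A long sum forgets its first term.} Fix $l$, and let $h_k=\rho(\Sigma_k^l)$ and $h_0=0$. By \eqref{walk}, $h_\kappa\le2\rho(V)$. Hence some $k\in\{1,\dots,\kappa\}$ has $h_k-h_{k-1}\le2\rho(V)/\kappa$. The chain is stationary under shifts by two steps, so $\Sigma'=\Sigma_k^l-U+U_1^l$ has $\rho(\Sigma')=h_{k-1}$. Thus
\[
\rho(\Sigma_k^l|U)\ge\rho(\Sigma'|U,U_1^l)\ge h_{k-1}-\tau\ge h_k-g,\qquad\text{where } g=\tau+2\rho(V)/\kappa .
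\]
For this $k$, write $D_l=\theta_l\Sigma_k^l=\theta_lU+T_l$. Here $T_l$ is a linear combination of the $U_i^l$ with $i\ge1$. We have shown
\[
\rho(V+D_l)=\rho(V),\qquad\rho(T_l)\ge\rho(D_l|U)\ge\rho(D_l)-g .
\]
Moreover,
\[
\rho(V,D_1,\dots,D_r)\ge\rho(V,T_1,\dots,T_r|U)\ge\rho(V)+\sum_l\rho(T_l)-\tau .
\]
So $(V,D_1,\dots,D_r)$ has defect at most $\tau+rg$, although every $D_l$ contains the same $U$.

\emph{Step 3: Adding the sums.} Let $E_l=D_1+\dots+D_l$. For $l\ge2$, the vector $V+E_l$ lies in the span of $(V+E_{l-1},D_l)$ and in the span of $(V+D_l,E_{l-1})$. Submodularity gives
\[
\rho(V+E_l)+\rho(V,E_{l-1},D_l)\le\rho(V+E_{l-1})+\rho(D_l)+\rho(V+D_l)+\rho(E_{l-1}).
\]
By Step 2, it follows that $\rho(V+E_l)\le\rho(V+E_{l-1})+\tau+rg$. Finally, $V+E_r=V+\varepsilon U+T$ with $T=\sum_lT_l$, and the pair $(V+\varepsilon U,T)$ has defect at most $\tau$. Hence
\[
\rho(V+\varepsilon U)\le\rho(V+E_r|T)+\tau\le\rho(V)+(r-1)(\tau+rg)+\tau\le\rho(V)+r^2g,
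\]
which is \eqref{sumset}.
\end{IEEEproof}

\subsection{Integrality Is Necessary}
\head{Theorem 2} Let $\lambda>2$ and $L\ge\lambda^{20}$. Then $\bR^*\in\mathcal C$ if and only if $\lambda$ is an integer.
\begin{IEEEproof}
Sufficiency is Theorem 1. Suppose that $\bR^*\in\mathcal C$ and that $\lambda$ is not an integer. Apply Proposition 1, and put
\[
G=(W_2,M),\qquad V=V_4=B+2U,\qquad t=t_3,\qquad\eta=\lambda/L .
\]
Then $V_3=V+(\lambda-2)U$ and $V_5=V-U$. Let $r-1\ge0$ be an integer nearest to $\lambda-2$. Take $\theta_1=\lambda-2$ and $\theta_2=\dots=\theta_r=-1$, so that $r<\lambda$ and $0<|\varepsilon|\le1/2$. By Proposition 1(b) and (c), Proposition 2 applies. For $V'=V+\varepsilon U$ and $\kappa=\lceil\sqrt L\rceil$ it gives
\begin{equation}\label{small}
\rho(V')\le\rho(V)+\xi,\qquad\text{where } \xi=2r^2\big(r\kappa\eta+\rho(V)/\kappa\big).
\end{equation}

Fix $0<s<N_2$. Since $X=V+(L-2)U$, the observations $[V]_s$ and $[U]_\delta$ yield $X_{s'}$ with $s'<N_2$ when $\delta$ is small. By Proposition 1(a) and \eqref{sand}, $\rho(V|[V]_s,U)=0$. By Lemma 1(iii), $\rho(U,V)\ge\rho(U)+\rho(V)-\eta$. Hence
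\[
\rho(V)-\eta\le\rho(V|U)=\rho([V]_s|U)=\rho([B]_s|U).
\]
Dropping the conditioning in the last two expressions gives
\begin{equation}\label{two}
\rho(V|[V]_s)\le\eta,\qquad\rho(V)\le C(1/s)+\eta .
\end{equation}

We now bound $\rho(U,V)$ from both sides. Linear estimation from $X_t$ shows that $\mmse(U|O)\le v$, where $v=(1+t)/(P+t)$. Because $\varepsilon\ne0$, the pairs $(U,V)$ and $(V,V')$ have the same span. By \eqref{two}, Lemma 1(ii) and \eqref{sand},
\[
\rho(U,V)\le\rho([V]_s,V')+\eta=\rho([-\varepsilon U]_s,V')+\eta\le C(\varepsilon^2v/s)+\rho(V')+\eta .
\]
On the other hand, Proposition 1(a) gives
\[
\rho(U,V)\ge\I(X;X_{N_2}|O)\ge2R_0-C(P/t).
\]
Combine these bounds with \eqref{small} and \eqref{two}, and let $s\uparrow N_2=2/L^2$. We obtain $\rho(V)\le R_0+\eta\le\log L$ and
\begin{equation}\label{contra}
R_0-C(P/t)-C(vL^2/8)\le2\eta+\xi .
\end{equation}

Here $L>2^{20}$ and $t>100$, so
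\[
\Big(1+\frac Pt\Big)\Big(1+\frac{vL^2}8\Big)=1+\frac Pt+\frac{L^2}8\Big(1+\frac1t\Big)\le\frac{L^2}4 .
\]
Since $e^{2R_0}>L^2/2$, the left side of \eqref{contra} exceeds $\frac12\log2>0.34$. The right side is at most
\[
\frac{2\lambda}L+\frac{4\lambda^4+2\lambda^2\log L}{\sqrt L}\le2L^{-0.95}+4L^{-0.3}+2L^{-0.4}\log L<0.18 .
\]
This contradiction completes the proof.
\end{IEEEproof}

\head{Remark 2} For integer $\lambda$, the tuple $\bR^*$ lies on the boundary of $\mathcal C$. Indeed, $R_2=R_0$ forces $\psi_{Q,M}(1)\ge2$ by (F1), and hence $R_3\le R_0$.

\section{Nonexistence of a Closed Form}
We use Wilkie's theorem that the real exponential field is o-minimal \cite{wilkie}: a subset of $\mathbb R$ described by a formula as in Definition 1 is a finite union of points and intervals.

\head{Theorem 3}
\begin{itemize}
\item[1)] The capacity region $\mathcal C_{\bA^*}(P,\bN)$ has no closed form.
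\item[2)] Take $L=\lambda^{20}$ in Definition 2. Every closed-form inner bound for $\bA^*$ omits $\bR^*$ for all sufficiently large integers $\lambda$, although $\bR^*\in\mathcal C$. Every closed-form outer bound contains $\bR^*$ for all sufficiently large non-integers $\lambda$, although $\bR^*\notin\mathcal C$.
\item[3)] For $K\ge8$, the fraction of the $2^{K(K-1)}$ configurations whose capacity region has a closed form is at most $(1-2^{-56})^{K(K-1)/1568}$.
\end{itemize}
\begin{IEEEproof}
With $L=\lambda^{20}$, the quantities $P$, $\bN$ and $\bR^*$ are given by finite formulas in $\lambda$. So for any closed-form family $\mathcal R$, the set $\{\lambda>2:\bR^*\in\mathcal R(P,\bN)\}$ is a finite union of points and intervals. For the capacity region this set is $\{3,4,5,\dots\}$ by Theorem 2, which proves 1). For an inner bound the set consists of integers, so it is finite. For an outer bound it is unbounded, so it contains a half-line. This proves 2).

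For 3), suppose that $\bA^*$ is a principal submatrix of $\bA$. Then $\mathcal C_{\bA^*}$ is the section of $\mathcal C_{\bA}$ on which the other rates vanish, since the other messages of any code can be fixed at their best values. By 1), $\mathcal C_{\bA}$ has no closed form. Now take a maximal family of 8-element sets of receivers in which any two sets share at most one receiver. It has at least
\[
\binom K8\Big/\Big(28\binom{K-2}6\Big)=\frac{K(K-1)}{1568}
\]
members. For a uniformly random $\bA$, the corresponding submatrices are independent, and each equals $\bA^*$ with probability $2^{-56}$.
\end{IEEEproof}

\head{Remark 3} The same proof excludes formulas in any o-minimal expansion of the real exponential field. Also, the tie $N_3=N_4=N_5$ is not the cause of the result. If $\bN\le\bN'\le(1+\delta)\bN$, then scaling and idling give $\mathcal C_{\bA}(P,\bN')\subset\mathcal C_{\bA}(P,\bN)\subset(1+\delta)\mathcal C_{\bA}(P,\bN')$. A closed form for strictly increasing noise variances would thus give one for all noise variances by taking a closure.

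\section{Conclusion}
For an explicit 8-receiver configuration with an elementary index coding problem, the achievability of a rate tuple at finite SNR is decided by an integrality condition on the channel parameters. Consequently no closed-form inner or outer bound is tight at all powers and noise variances, either for this configuration or for almost all configurations with many receivers. The theorem does not exclude approximations, or characterizations that optimize over arbitrary distributions or over unboundedly many auxiliaries. We do not know the smallest number of receivers at which closed forms fail.

\end{document}
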